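\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pt}{\mathcal{P}_2(\mathcal{X})}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathbf{F}}

\title{Accelerated Multiple Wasserstein Gradient Flows:\\
A Short Convergence Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit accelerated flows for minimizing several functionals of a
probability distribution. \citet{nguyen2026} state that their A-MWGraD flow
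reduces a merit function at rate $\mathcal{O}(1/t^2)$ under geodesic
convexity, and at rate $\mathcal{O}(e^{-\sqrt{\beta}t})$ under $\beta$-strong
geodesic convexity. Their paper identifies two different equations: an explicit
one that defines the flow, and an implicit one that the proof analyzes. For the
implicit equation we derive both rates, with no loss in the constants, from two
scalar differential inequalities and a single Lyapunov computation. The proof
is self-contained and never differentiates a transport map. For the explicit
equation we show that the theorem is false: with three objectives on the plane,
the merit function can tend to infinity under either damping.
\end{abstract}

\section{Introduction}
Let $\Pt$ be the set of probability distributions on
$\mathcal{X}\subseteq\R^d$ with finite second moment. Multi-objective
distributional optimization \citep{nguyen2025} is the problem
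\begin{equation*}
  \min_{\rho\in\Pt}\F(\rho),\qquad \F=(F_1,\dots,F_K),
\end{equation*}
understood in the Pareto sense. The MWGraD algorithm addresses it by moving
particles against the shortest convex combination of the $K$ Wasserstein
gradients. \citet{nguyen2026} add momentum to this dynamics and call the result
A-MWGraD. Their main result, Theorem~3.7, gives accelerated rates for the
continuous-time flow.

In Euclidean space such rates are known for one objective
\citep{su2016,wilson2021} and for several \citep{sonntag2024,luo2025}. Over
probability spaces, the single-objective case was developed by
\citet{taghvaei2019} and \citet{wang2022}, and \citet{chen2023} removed the
need for smooth transport maps by working with plans. Earlier,
\citet{carrillo2019} had bounded the second time derivative of the squared
Wasserstein distance along damped Euler flows. In discrete time, Hilbert-space
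lifting gives accelerated rates for one everywhere differentiable objective
\citep{tang2026}, and for a proximal method with several Kullback--Leibler (KL)
objectives \citep{nguyenprox}.

The argument of \citet{nguyen2026} differentiates an optimal transport map in
space and time, and it does so in a separate long calculation for each rate.
This leads us to ask: \emph{How little is needed to obtain the two rates?} Our
answer has two parts.
\begin{enumerate}
\item We give \textbf{one short proof of both rates}
(Theorem~\ref{thm:main}). It keeps the constants of \citet{nguyen2026}, drops
their hypothesis that the transport maps are differentiable, and imports no
lemma from their paper or from the works above.
\item We show that \textbf{the printed statement needs a correction}.
Theorem~\ref{thm:main} concerns the equation that the original proof uses,
which differs from the equation displayed as the definition of the flow. For
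the displayed equation the statement is false (Theorem~\ref{thm:counter}), so
no proof can cover that reading.
\end{enumerate}

\section{Preliminaries}
We describe the two equations, first in Euclidean space and then on $\Pt$, and
put them in particle form. We write $[K]=\{1,\dots,K\}$. We will use the
elementary fact that a point $z$ of a convex set $C$ in a Hilbert space has
least norm in $C$ if and only if
\begin{equation}\label{eq:minnorm}
  \langle y,z\rangle\ge\|z\|^2\qquad\text{for all }y\in C.
\end{equation}

\subsection{Inertial Multi-objective Flows on Euclidean Space}
Let $C(x)=\conv\{\nabla f_k(x):k\in[K]\}$, and let $\alpha_t>0$ be a damping
coefficient. Two inertial systems have been studied:
\begin{equation*}
  \ddot x+\alpha_t\dot x+\proj_{C(x)}[0]=0
  \qquad\text{and}\qquad
  \alpha_t\dot x+\proj_{C(x)+\ddot x}[0]=0.
\end{equation*}
The first is due to \citet{attouch2015}, who prove convergence when the damping
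is a sufficiently large constant. The second is due to \citet{sonntag2024}, who
prove the rate $\mathcal{O}(1/t^2)$. The systems agree when $K=1$. In general
they differ, because $\proj_{C+z}[0]$ equals $z+\proj_C[-z]$, which need not be
$z+\proj_C[0]$.

\subsection{Inertial Multi-objective Flows on $\Pt$}
Let $\mathcal{C}(\rho)$ be the convex hull of the first variations
$\delta_\rho F_k(\rho)$. For a convex set $\mathcal{K}$ of functions, let
$\proj_{\mathcal{K},\rho}[0]$ minimize $\int|\nabla f|^2d\rho$ over
$f\in\mathcal{K}$. Functions are taken modulo additive constants. The
continuity equation $\dot\rho_t+\nabla\cdot(\rho_t\nabla\Phi_t)=0$ can be
coupled with the \emph{explicit} equation
\begin{equation}\label{eq:explicit}
  \dot\Phi_t+\tfrac12|\nabla\Phi_t|^2+\alpha_t\Phi_t
  +\proj_{\mathcal{C}(\rho_t),\rho_t}[0]=0,
\end{equation}
or with the \emph{implicit} equation
\begin{equation}\label{eq:implicit}
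  \alpha_t\Phi_t
  +\proj_{\mathcal{C}(\rho_t)+\dot\Phi_t+\frac12|\nabla\Phi_t|^2,\,\rho_t}[0]=0.
\end{equation}
\citet{nguyen2026} define A-MWGraD by \eqref{eq:explicit}. In the proof of
their Lemma~C.1 they rewrite it as \eqref{eq:implicit}, using the invalid
identity $z+\proj_C[0]=\proj_{C+z}[0]$. Both of their rates are then derived
from consequences of \eqref{eq:implicit}.

\subsection{Particle Form of the Flows}\label{sec:particle}
Let $H=L^2(\rho_0;\R^d)$, with norm $\|\cdot\|$. Let $X_t\in H$ be the flow map
of $\nabla\Phi_t$, so that $X_t$ has law $\rho_t$. Put
\begin{equation*}
  V_t=\dot X_t=\nabla\Phi_t(X_t),\qquad
  G_{k,t}=\nabla\delta_\rho F_k(\rho_t)(X_t)\in H.
\end{equation*}
The chain rule gives
$\dot V_t=\nabla(\dot\Phi_t+\frac12|\nabla\Phi_t|^2)(X_t)$. Either equation
therefore yields
\begin{equation}\label{eq:newton}
  \dot V_t+\alpha_tV_t+\sum_{k=1}^Kw_{t,k}G_{k,t}=0
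  \quad\text{for some }w_{t,k}\ge0\text{ with }\sum_{k=1}^Kw_{t,k}=1.
\end{equation}
Composition with $X_t$ is an isometry from $L^2(\rho_t;\R^d)$ into $H$. Hence
\eqref{eq:implicit} says that $-\alpha_tV_t$ has least norm in
$\dot V_t+\conv\{G_{k,t}:k\in[K]\}$. By \eqref{eq:minnorm}, this gives
\begin{equation}\label{eq:dissip}
  \langle\dot V_t+G_{k,t},V_t\rangle\le-\alpha_t\|V_t\|^2
  \qquad\text{for all }k\in[K].
\end{equation}
The two flows thus differ only in their weights. In \eqref{eq:explicit} the
weights minimize the norm of the force. In \eqref{eq:implicit} they are carried
by the objectives with the largest rate of change $\langle G_{k,t},V_t\rangle$.

\citet{nguyen2026} do not fix a class of solutions. They use the particle form,
the chain rule and differentiation under the integral sign freely. We record
the part of this calculus that we need.

\begin{definition}[Solution]\label{def:solution}
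A solution of the implicit flow is a curve $X\in C^1([0,\infty);H)$, with laws
$\rho_t$, such that $V_t$ and each $F_k(\rho_t)$ are continuous on $[0,\infty)$
and locally absolutely continuous on $(0,\infty)$, and such that
\eqref{eq:newton}, \eqref{eq:dissip} and the chain rule
$\frac{d}{dt}F_k(\rho_t)=\langle G_{k,t},V_t\rangle$ hold for almost every $t$.
It \emph{starts at rest} if $V_0=0$.
\end{definition}

\section{Convergence Analysis of the Accelerated Flow}
Let $P_w^*$ be the set of weakly Pareto optimal distributions, that is, those
$p$ for which no $q$ satisfies $F_k(q)<F_k(p)$ for every $k$. Progress is
measured by the merit function
\begin{equation*}
  \M(\rho)=\sup_{q\in\Pt}E(\rho,q),\qquad
  E(\rho,q)=\min_{k\in[K]}\{F_k(\rho)-F_k(q)\},
\end{equation*}
which is nonnegative and vanishes exactly on $P_w^*$. Our hypotheses are
Assumptions~3.2 and~3.4 of \citet{nguyen2026}, the second being needed only
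along the trajectory. Vectors are compared componentwise.

\begin{assumption}\label{ass:R}
Each $q\in\Pt$ admits $p^*\in P_w^*$ with $\F(p^*)\le\F(q)$, and
\begin{equation*}
  R=\sup_{p^*\in P_w^*:\ \F(p^*)\le\F(\rho_0)}\ \
  \inf_{q:\ \F(q)=\F(p^*)}\W^2(\rho_0,q)<\infty.
\end{equation*}
\end{assumption}

\begin{assumption}[Geodesic convexity with modulus $\beta\ge0$]\label{ass:cvx}
For all $t\ge0$ and $q\in\Pt$ there is an optimal transport map $T_t$ from
$\rho_t$ to $q$, and for all $k\in[K]$,
\begin{equation*}
  F_k(q)\ge F_k(\rho_t)
  +\int\langle\nabla\delta_\rho F_k(\rho_t)(x),T_t(x)-x\rangle\,d\rho_t(x)
  +\frac\beta2\W^2(\rho_t,q).
\end{equation*}
\end{assumption}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\rho_t$ be a solution of the implicit flow \eqref{eq:implicit} that starts
at rest, and let Assumptions~\ref{ass:R} and~\ref{ass:cvx} hold.
\begin{enumerate}
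\item[(i)] If $\beta=0$ and $\alpha_t=\alpha/t$ with $\alpha\ge3$, then for all
$t>0$,
\begin{equation*}
  \M(\rho_t)\le\frac{(\alpha-1)R}{t^2}.
\end{equation*}
\item[(ii)] If $\beta>0$ and $\alpha_t=2\sqrt\beta$, then for all $t\ge0$,
\begin{equation*}
  \M(\rho_t)\le e^{-\sqrt\beta t}\Big[\M(\rho_0)+\frac{\beta R}{2}\Big].
\end{equation*}
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.}
\begin{itemize}
\item The original form of (ii) has $\min_lF_l(\rho_0)$ in place of
$\M(\rho_0)$. It tacitly takes the objectives to be nonnegative, since
subtracting a large constant from them would make that bound negative. For
nonnegative objectives $\M(\rho_0)\le\min_lF_l(\rho_0)$, so (ii) implies the
original bound. In all cases Assumption~\ref{ass:cvx} gives
$\M(\rho_0)\le\|G_{1,0}\|^2/(2\beta)<\infty$.
\item The original proof also starts the flow at rest; see its Corollary~C.2.
\item Only \eqref{eq:newton} and \eqref{eq:dissip} are used. The theorem
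therefore also covers every solution of \eqref{eq:explicit} for which the
conclusion of the original Lemma~C.1 holds, since that conclusion is
\eqref{eq:dissip}.
\item The objectives may equal $+\infty$ away from the trajectory, so KL
divergences are allowed.
\end{itemize}

\noindent\textit{Sketch of Proof.} (Appendix~\ref{app:main} has the complete
argument.) Fix $q$, and consider the three real functions
\begin{equation}\label{eq:scalars}
  E(t)=E(\rho_t,q),\qquad \kappa(t)=\tfrac12\|V_t\|^2,\qquad
  h(t)=\tfrac12\W^2(\rho_t,q).
\end{equation}
In the sense of distributions they satisfy
\begin{equation*}
  \dot E+\dot\kappa\le-2\alpha_t\kappa,\qquad
  \ddot h+\alpha_t\dot h+\beta h+E\le2\kappa.
\end{equation*}
The first inequality comes from \eqref{eq:dissip}. The second holds because
keeping each particle's target fixed can only overestimate the transport cost.
Multiply the first by $a$ and the second by $\dot a$, where $a=t^2$ or
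$a=e^{\sqrt\beta t}$. Adding and integrating bounds $a(t)E(t)$ by the initial
data.

\medskip
\noindent\textbf{Comparison with earlier proofs.}
The original proof expands the derivatives of two different Lyapunov
functionals into eleven and twelve terms (Lemmas~C.3 and~C.4 there). It removes
$\partial_tT_t$ and $\nabla T_t$ with two relations cited from
\citet{wang2022}, and it differentiates the minimum over $k$ with a lemma cited
from \citet{sonntag2024}. None of these steps occurs here. The transport map,
the weights and the index $k$ are eliminated before the Lyapunov function is
formed, and one computation then serves both rates.

The closest work for the method is \citet[Theorem~1]{carrillo2019}. We take
from it the idea of freezing a coupling inside a second difference of $h$, and
the use of $\dot h$ in a Lyapunov function; see also \citet{chen2023} for
$K=1$. \citet{carrillo2019} assume densities and Lipschitz velocity fields,
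invoke the first-derivative formula for $\W^2$, and pass to the limit in sums
over a time grid. Reading the inequality distributionally makes all of this
unnecessary, and it allows the weights to jump. In Euclidean space our Lyapunov
function reduces to those of \citet{su2016} and \citet{wilson2021}, with the
minimum over objectives as in \citet{sonntag2024}. \citet{luo2025} also treat
the two regimes together, for a rescaled Euclidean flow. The final passage from
$E$ to $\M$ is the argument of \citet{tanabe2023}.

\section{A Counterexample for the Explicit Flow}
We now show that \eqref{eq:implicit} cannot be replaced by \eqref{eq:explicit}
in Theorem~\ref{thm:main}, whatever the constants.

\begin{theorem}\label{thm:counter}
There is $\beta_0>0$ with the following property. Let either $\beta=0$ and
$\alpha_t=\alpha/t$ with $\alpha\ge3$, or $0<\beta<\beta_0$ and
$\alpha_t=2\sqrt\beta$. Then there are objectives
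$F_1,F_2,F_3:\mathcal{P}_2(\R^2)\to[0,\infty)$, geodesically convex with
modulus $\beta$, and a smooth solution of the explicit flow \eqref{eq:explicit}
with $\Phi_0=0$, such that every $\rho_t$ is a nondegenerate Gaussian,
Assumptions~\ref{ass:R} and~\ref{ass:cvx} hold, and $\M(\rho_t)\to\infty$.
\end{theorem}

\noindent\textit{Sketch of Proof.} (Appendix~\ref{app:counter} has the complete
argument.) The field $\proj_{C(x)}[0]$ need not be a gradient
\citep{attouchgoudou2015}. We construct three strongly convex functions on
$\R^2=\mathbb{C}$ for which it equals $(1+i\varepsilon)x$, and we apply them to
the mean $m$ of $\rho$. The mean then solves
$\ddot m+\alpha_t\dot m+(1+i\varepsilon)m=0$. This is the classical oscillator
with a circulatory force, which is unstable under weak damping.

\medskip
The original theorem also asks that the optimal maps from $\rho_t$ to every $q$
be differentiable. We read this in the almost-everywhere sense, since no
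continuous map sends a measure with connected support to a two-point
distribution. In that sense it holds in the example, because optimal maps from
a Gaussian are gradients of convex functions. Moreover, the divergence is
detected by $q=\delta_0$, for which the map is constant.

\section{Conclusions}
We derived both accelerated rates of \citet{nguyen2026} from an energy
inequality and a distance inequality. The rates hold for the implicit flow
analyzed in that paper, and they fail for the explicit flow with minimum-norm
weights. Two points are left open. (i) Like the original theorem, ours concerns
a given solution and does not establish existence. (ii) The counterexample
extends to every $K\ge3$ by repeating an objective, but it does not decide the
behavior of the explicit flow for $K=2$.

\appendix

\section{Detailed Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $q\in\Pt$ with $\F(q)$ finite, and let $E,\kappa,h$ be as in
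\eqref{eq:scalars}.

\begin{lemma}\label{lem:scalar}
For all $t\ge0$ we have $\F(\rho_t)\le\F(\rho_0)$. The function $h$ is locally
Lipschitz on $[0,\infty)$, with $|\dot h|\le2\sqrt{\kappa h}$ almost
everywhere. In the sense of distributions on $(0,\infty)$,
\begin{align}
  \dot E+\dot\kappa&\le-2\alpha_t\kappa,\label{eq:energy}\\
  \ddot h+\alpha_t\dot h+\beta h+E&\le2\kappa.\label{eq:distance}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Energy.} By the chain rule, \eqref{eq:dissip} reads
$\frac{d}{dt}(F_k(\rho_t)+\kappa)\le-2\alpha_t\kappa$. Since $\kappa(0)=0$, it
follows that $F_k(\rho_t)\le F_k(\rho_0)$. It also follows that each function
$F_k(\rho_t)-F_k(q)+\kappa(t)+\int_1^t2\alpha_s\kappa(s)\,ds$ is
non-increasing. So is their minimum over $k$, which is \eqref{eq:energy}.

\textbf{Distance.} Put $U_t=X_t-T_t(X_t)$. Its norm is
$\sqrt{2h(t)}=\W(\rho_t,q)$, which is locally bounded. For every $s\ge0$ the
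pair $(X_s,T_t(X_t))$ couples $\rho_s$ with $q$. Hence
\begin{equation}\label{eq:freeze}
  h(s)\le\tfrac12\|X_s-T_t(X_t)\|^2
  =h(t)+\langle U_t,X_s-X_t\rangle+\tfrac12\|X_s-X_t\|^2.
\end{equation}
As $s$ and $t$ are arbitrary, $h$ is locally Lipschitz. Where $h$ is
differentiable, letting $s\to t$ from both sides gives
$\dot h=\langle U_t,V_t\rangle$, and so $|\dot h|\le2\sqrt{\kappa h}$.

Assumption~\ref{ass:cvx} gives $\langle U_t,G_{k,t}\rangle\ge E+\beta h$ for
every $k$. Pairing \eqref{eq:newton} with $U_t$ therefore yields
\begin{equation}\label{eq:force}
  \langle U_t,\dot V_t\rangle\le-\alpha_t\dot h-\beta h-E
  \qquad\text{almost everywhere.}
\end{equation}
Write $\Delta_\tau f(t)=\tau^{-2}[f(t+\tau)-2f(t)+f(t-\tau)]$. Add the cases
$s=t\pm\tau$ of \eqref{eq:freeze}, and then use \eqref{eq:force}:
\begin{equation*}
  \Delta_\tau h\le\langle U_t,\Delta_\tau X\rangle+2\kappa+o(1)
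  \le2\kappa-\alpha_t\dot h-\beta h-E
  +\sqrt{2h}\,\|\Delta_\tau X-\dot V\|+o(1).
\end{equation*}
Here $o(1)$ is locally uniform as $\tau\to0$, because $X$ is $C^1$. The
function $\Delta_\tau X$ is the convolution of $\dot V$ with the approximate
identity $\tau^{-2}(\tau-|s|)_+$, so it tends to $\dot V$ in
$L^1_{\mathrm{loc}}((0,\infty);H)$. Since $\Delta_\tau h\to\ddot h$ as
distributions, \eqref{eq:distance} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $(a,b)=(t^2,\,2(\alpha-1))$ in case (i), and
$(a,b)=(e^{\sqrt\beta t},\,\beta e^{\sqrt\beta t})$ in case (ii). In both cases
$a,\dot a,b$ are smooth and nonnegative, and
\begin{equation*}
  \ddot a+b=\alpha_t\dot a,\qquad \dot b=\beta\dot a,\qquad
  3\dot a\le2\alpha_ta,\qquad \dot a^2\le ab.
\end{equation*}
In case (i), each of the two inequalities is the condition $\alpha\ge3$. Define
\begin{equation*}
  \mathcal{E}=a(E+\kappa)+\dot a\dot h+bh.
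\end{equation*}
By \eqref{eq:energy} and \eqref{eq:distance}, its distributional derivative
satisfies
\begin{equation*}
  \dot{\mathcal{E}}
  =a(\dot E+\dot\kappa)+\dot a\,(\kappa+\ddot h+\alpha_t\dot h+\beta h+E)
  \le(3\dot a-2\alpha_ta)\,\kappa\le0.
\end{equation*}
Thus $\mathcal{E}$ agrees almost everywhere with a non-increasing function. The
limit of that function at $0$ is $a(0)E(0)+b(0)h(0)$, because
$|\dot h|\le2\sqrt{\kappa h}$ and $\kappa(0)=0$. Also $\mathcal{E}\ge aE$,
because $|\dot a\dot h|\le2\sqrt{ab\kappa h}\le a\kappa+bh$. Therefore
\begin{equation}\label{eq:fixedq}
  a(t)E(\rho_t,q)\le a(0)E(\rho_0,q)+\tfrac12b(0)\W^2(\rho_0,q)
\end{equation}
for almost every $t$, and by continuity for every $t$.

It remains to take the supremum over $q$. The claimed bounds are nonnegative,
so we may assume $E(\rho_t,q)>0$. Then $\F(q)\le\F(\rho_t)\le\F(\rho_0)$. For
any $\eta>0$, Assumption~\ref{ass:R} provides $p^*\in P_w^*$ and $q'$ with
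$\F(q')=\F(p^*)\le\F(q)$ and $\W^2(\rho_0,q')\le R+\eta$. Applying
\eqref{eq:fixedq} to $q'$ gives
\begin{equation*}
  a(t)E(\rho_t,q)\le a(t)E(\rho_t,q')\le
  \begin{cases}
    (\alpha-1)(R+\eta)&\text{in case (i)},\\
    \M(\rho_0)+\frac\beta2(R+\eta)&\text{in case (ii)}.
  \end{cases}
\end{equation*}
Letting $\eta\to0$ proves both bounds.
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:counter}}\label{app:counter}
This appendix is not used in the proof of Theorem~\ref{thm:main}. We identify
$\R^2$ with $\mathbb{C}$ and write $x=re^{i\theta}$.

\begin{lemma}\label{lem:rotation}
There are $\varepsilon\in(0,1]$ and $\frac12$-strongly convex functions
$f_1,f_2,f_3$ on $\R^2$ with Lipschitz gradients such that $f_k(0)=0$,
$f_k(x)\ge\frac12|x|^2$, and for every $x$ the least-norm point of
$\conv\{\nabla f_k(x):k\in[3]\}$ is $g(x)=(1+i\varepsilon)x$.
\end{lemma}

\begin{proof}
Choose a smooth $2\pi$-periodic function $\chi\ge0$ that vanishes on $[0,\pi]$
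but not identically. Then $\psi(y)=\int_0^\infty e^{-2s}\chi(y-s)\,ds$ is
smooth, periodic and positive, and $\psi'+2\psi=\chi$. Scale $\chi$ so that
$\psi\ge1$. For $k=1,2$ define
\begin{equation*}
  y_k=(1+\varepsilon)\log r-\theta+k\pi,\qquad u_k=r^2\psi(y_k),\qquad
  u_k(0)=0,
\end{equation*}
and set
\begin{equation*}
  f_3=\tfrac12(1+\varepsilon^2)r^2,\qquad f_k=f_3+\varepsilon u_k\quad(k=1,2).
\end{equation*}
The first and second derivatives of $y_k$ are $\mathcal{O}(1/r)$ and
$\mathcal{O}(1/r^2)$. Hence $|\nabla u_k|\le Lr$ and
$\|\nabla^2u_k\|_{\mathrm{op}}\le L$ away from the origin, with $L\ge1$
independent of $\varepsilon\in(0,1]$. So $u_k$ is $C^1$ on $\R^2$ with an
$L$-Lipschitz gradient. Taking $\varepsilon=1/(2L)$ makes each $f_k$
$\frac12$-strongly convex. Clearly $f_k\ge\frac12r^2$.

At $x=0$ all three gradients vanish. For $x\ne0$, in the orthonormal polar
frame,
\begin{equation*}
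  g=r(1,\varepsilon),\qquad \nabla f_3=r(1+\varepsilon^2,0),\qquad
  \nabla u_k=r\big(2\psi+(1+\varepsilon)\psi',\,-\psi'\big),
\end{equation*}
with $\psi$ and $\psi'$ evaluated at $y_k$. Consequently
\begin{equation*}
  \langle\nabla f_3,g\rangle=|g|^2,\qquad
  \langle\nabla f_k,g\rangle=|g|^2+\varepsilon r^2\chi(y_k)\ge|g|^2
  \quad(k=1,2).
\end{equation*}
By \eqref{eq:minnorm}, it remains to show that $g$ lies in the convex hull. One
of $y_1,y_2$ lies in $[0,\pi]$ modulo $2\pi$. For that index $k$ we have
$\psi'=-2\psi$, so $\nabla u_k=2r\psi\cdot(-\varepsilon,1)$ and
\begin{equation*}
  \Big(1-\frac1{2\psi}\Big)\nabla f_3+\frac1{2\psi}\nabla f_k
  =r(1+\varepsilon^2,0)+\varepsilon r(-\varepsilon,1)=g.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Take $\beta_0=\varepsilon^2/4$. Writing $m_\rho$ for the mean of $\rho$, define
\begin{equation*}
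  F_k(\rho)=f_k(m_\rho)+\frac\beta2\int|x-m_\rho|^2d\rho(x).
\end{equation*}

\textbf{Assumptions.} The functional $F_k$ is the sum of
$\frac\beta2\int|x|^2d\rho$ and the convex function $f_k-\frac\beta2|\cdot|^2$
of the mean. It is therefore geodesically convex with modulus $\beta$, and the
inequality in Assumption~\ref{ass:cvx} holds for every transport map. Optimal
maps from a nondegenerate Gaussian exist by Brenier's theorem. The three
objectives are nonnegative and have the same zero set, which contains the point
mass $\delta_0$. This zero set is thus $P_w^*$, and Assumption~\ref{ass:R}
holds with $R\le\W^2(\rho_0,\delta_0)$. Moreover,
\begin{equation}\label{eq:lower}
  \M(\rho)\ge E(\rho,\delta_0)\ge\tfrac12|m_\rho|^2.
\end{equation}

\textbf{Solution.} We have
$\nabla\delta_\rho F_k(\rho)(x)=\nabla f_k(m_\rho)+\beta(x-m_\rho)$. The last
term does not depend on $k$ and is orthogonal to constants in $L^2(\rho)$.
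Lemma~\ref{lem:rotation} therefore gives
\begin{equation*}
  \nabla\proj_{\mathcal{C}(\rho),\rho}[0](x)
  =(1+i\varepsilon)m_\rho+\beta(x-m_\rho).
\end{equation*}
Let $m_t$ be the solution, written out below, of
\begin{equation}\label{eq:mean}
  \ddot m_t+\alpha_t\dot m_t+(1+i\varepsilon)m_t=0,\qquad m_0=1,\quad
  \dot m_0=0.
\end{equation}
Let $\sigma_t=(1+\sqrt\beta t)e^{-\sqrt\beta t}>0$. In both regimes
$\ddot\sigma_t+\alpha_t\dot\sigma_t+\beta\sigma_t=0$, $\sigma_0=1$ and
$\dot\sigma_0=0$. Put
\begin{equation*}
  \rho_t=\mathcal{N}(m_t,\sigma_t^2I_2),\qquad
  \Phi_t(x)=\langle\dot m_t,x\rangle+\frac{\dot\sigma_t}{2\sigma_t}|x-m_t|^2.
\end{equation*}
Then $\Phi_0=0$. The flow map of $\nabla\Phi_t$ is
$X_t(x)=m_t+\sigma_t(x-m_0)$. It sends $\rho_0$ to $\rho_t$, so the continuity
equation holds. It also satisfies
\begin{equation*}
  \ddot X_t+\alpha_t\dot X_t+(1+i\varepsilon)m_t+\beta(X_t-m_t)=0.
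\end{equation*}
By Section~\ref{sec:particle}, this is the gradient of \eqref{eq:explicit}
evaluated at $X_t$. Since $X_t$ maps onto $\R^2$, equation \eqref{eq:explicit}
holds.

By \eqref{eq:lower}, it now suffices to show that $|m_t|\to\infty$.

\textbf{Vanishing damping.} Let $\nu=(\alpha-1)/2$, and let $\omega$ be the
principal square root of $1+i\varepsilon$, so that
$\operatorname{Im}\omega>0$. Equation \eqref{eq:mean} is solved by
\begin{equation*}
  m_t=\Gamma(\nu+1)\Big(\frac{2}{\omega t}\Big)^{\nu}J_\nu(\omega t),
\end{equation*}
where $J_\nu$ is the Bessel function. As $z\to\infty$ along a ray with
$|\arg z|<\pi$,
\begin{equation*}
  J_\nu(z)=\sqrt{\frac{2}{\pi z}}
  \Big[\cos\Big(z-\frac{\nu\pi}{2}-\frac\pi4\Big)
  +o\big(e^{|\operatorname{Im}z|}\big)\Big]
\end{equation*}
\citep[Eq.~10.7.8]{nist}. Hence
$|m_t|\sim c\,t^{-\alpha/2}e^{t\operatorname{Im}\omega}$ for some $c>0$, which
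tends to infinity.

\textbf{Constant damping.} The characteristic roots of \eqref{eq:mean} are
$\lambda_\pm=-\sqrt\beta\pm\mu$, where $\mu^2=\beta-1-i\varepsilon$ and
$\operatorname{Re}\mu>0$. Since $\varepsilon^2>4\beta$,
\begin{equation*}
  2(\operatorname{Re}\mu)^2=\sqrt{(1-\beta)^2+\varepsilon^2}+\beta-1>2\beta.
\end{equation*}
Thus $\operatorname{Re}\lambda_+>0>\operatorname{Re}\lambda_-$, and
\begin{equation*}
  m_t=\frac{\lambda_+e^{\lambda_-t}-\lambda_-e^{\lambda_+t}}{\lambda_+-\lambda_-}
\end{equation*}
satisfies $|m_t|\to\infty$.
\end{proof}

\end{document}
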